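# Direct Importance Estimation without Bounds on the Importance: Optimal Rates for KLIEP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning under covariate shift relies on the *importance*, the ratio of the test input density to the training input density. The Kullback-Leibler Importance Estimation Procedure (KLIEP) fits this ratio directly. Its known convergence rates require a bounded importance, which fails already for two shifted Gaussians. In this paper, we prove Hellinger oracle inequalities for KLIEP that hold whenever the importance exists, for unequal sample sizes and for misspecified, data-dependent models. In the non-parametric case, the rate is an explicit functional of the distribution of the importance, and we give a matching minimax lower bound for every such distribution. In the parametric case, the rate is determined by the dimension and by the ROC curve of the two distributions. It has an absolute constant and no logarithmic factor, and it is also minimax optimal.

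**Keywords**

Covariate shift, Unbounded density ratio, Hellinger distance, Oracle inequality, Minimax rate.

## 1 Introduction

When training and test inputs come from different distributions, a standard remedy is to weight each training point by the importance $g_0$. Sugiyama et al. (2008) introduced KLIEP to estimate $g_0$ without estimating either density. Their main result (Theorems 1 and 2 there) bounds the Hellinger error by $\mathcal O_p(n^{-1/(2+\gamma)})$ plus a bias term. Here $n$ is the common size of the two samples and $\gamma$ is the entropy exponent of the model.

That result has three restrictions. The importance must be bounded away from zero and infinity. Each basis function must be bounded and have substantial training mass, which makes the fitted function bounded. Finally, the bias is a Hellinger distance only for approximants $g^*$ with $g_0/g^*$ bounded. Later work on unbounded ratios treats other estimators under moment or tail conditions (see Section 5).

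In this paper, we remove all three restrictions and determine the resulting rates. Our starting point is that the optimality condition of KLIEP can be written so that only the bounded function $(g-g_0)/(g+g_0)$ enters the empirical processes. The unbounded part of $g$ has a favorable sign and needs no concentration.

## 2 Importance Estimation Method

In this section, we fix the setting and recall the estimator.

### 2.1 Formulation and Notation

We observe independent test inputs $X_1,\dots,X_n\sim P$ and training inputs $Y_1,\dots,Y_m\sim Q$ in a domain $\mathcal D$. Their empirical measures are $P_n$ and $Q_m$. We assume $P\ll Q$ and let $g_0=\mathrm dP/\mathrm dQ$. For a measure $\mu$, write

$$\mu f=\int f\,\mathrm d\mu,\qquad h_\mu^2(g,g')=\mu\big(\sqrt g-\sqrt{g'}\big)^2 .$$

The letters $C,c$ denote positive constants, absolute unless a dependence is indicated. We assume the usual measurability of suprema and estimators.

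### 2.2 Kullback-Leibler Importance Estimation Procedure (KLIEP)

Let $\mathcal G$ be a fixed convex cone of functions $\mathcal D\to[0,\infty)$. Let $\mathcal G_n\subset\mathcal G$ be a convex subcone, which may depend on both samples in any way. All cones contain $0$. A *KLIEP solution* is any

$$\hat g\in\arg\max\{P_n\log g \mid g\in\mathcal G_n,\ Q_mg=1\}$$

with finite objective value. One exists, for example, if $\mathcal G_n$ is generated by finitely many strictly positive basis functions.

### 2.3 Evaluation at New Points

Importance weighting uses $\hat g$ only at the training points, and elsewhere $\hat g$ can be very large. Take $\mathcal D=\{0,1\}$, $m=n\ge2$, $P=Q$, $Q\{1\}=1/n$, and basis functions $(1,1)$ and $(1,B)$ with $B>1$. With probability bounded away from zero, the point $1$ occurs in the test sample only. Then $\hat g=(1,B)$ and $h_Q^2(\hat g,g_0)=(\sqrt B-1)^2/n$, which is arbitrarily large.

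To evaluate the importance at a new point $x$, we therefore append $x$ to the training sample, run KLIEP, and let $\tilde g(x)$ be the weight given to $x$. We require the subcone and the solution to be chosen symmetrically in the training points. Exchangeability then gives

$$\mathrm E\,h_Q^2(\tilde g,g_0)=\mathrm E\,h_{Q_{m+1}}^2(\hat g,g_0),\tag{1}$$

where $\hat g$ uses $m+1$ training points. Appending the query point is a known device in regression and density estimation (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022).

## 3 Theoretical Analyses

The results of this section can be outlined as follows.

- Under an entropy condition on the model alone, KLIEP satisfies an oracle inequality for all $P\ll Q$ (Theorem 1).
- For the models of Sugiyama et al. (2008), with their estimator and their loss, every condition on $g_0$ and on its approximant can be dropped (Theorem 2).
- In dimension $k$, the squared error is of order $k/n+\beta(k/m)$, where $\beta$ is the ROC curve (Theorem 3).
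- All three rates are minimax optimal (Theorem 4).

### 3.1 Mathematical Preliminaries

For $g\ge0$, define

$$s_g=\frac{g-g_0}{g+g_0}=\tanh\Big(\frac12\log\frac g{g_0}\Big)\quad\text{on }\{g_0>0\},$$

and $s_g=0$ elsewhere. We use the loss

$$\mathcal L(g)=h_{Q_m}^2(g,g_0)+Ps_g^2 .$$

The first term is the error of the training weights. The second is a bounded relative error under the test distribution.

We say that the *oracle inequality holds with remainder* $Z\ge 0$ if, almost surely, for every subcone $\mathcal G_n$ and every KLIEP solution on it,

$$\mathcal L(\hat g)\le42\inf_{g\in\mathcal G_n}h_{Q_m}^2(g,g_0)+49Z.\tag{2}$$

By (1), this also bounds $\mathrm Eh_Q^2(\tilde g,g_0)$. If $\mathcal G_n$ depends only on the test sample, the expected infimum in (2) is at most $\mathrm E\inf_{g\in\mathcal G_n}h_Q^2(g,g_0)$.

**Definition 1** *A probability vector $\pi=(\pi_j)_{j\in\mathbb Z}$ is a* profile *of $(P,Q)$ if there are disjoint sets $A_j$ with $P(A_j)=\pi_j$ and $2^{j-1}\le g_0\le2^{j+1}$ on $A_j$.*

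Every pair has the *canonical* profile, given by $A_j=\{2^{j-1}<g_0\le2^j\}$. It satisfies $\sum_j2^{-j}\pi_j\le1$.

Throughout, $0<\gamma<2$ and

$$a=\frac2{2+\gamma}\in(1/2,1).$$

Covering and bracketing numbers are denoted by $N$ and $N_{[]}$, and $\sup_\mu$ runs over finitely supported probability measures.

### 3.2 Non-Parametric Case

Our first assumption involves neither $P$ nor $Q$.

**Assumption 1** For some $K\ge1$ and all $0<\epsilon\le1$,

$$\sup_\mu\log N\Big(\epsilon,\Big\{\frac g{1+g}\ \Big|\ g\in\mathcal G\Big\},L_2(\mu)\Big)\le K\epsilon^{-\gamma}.$$

**Theorem 1** *Under Assumption 1, for all $n,m$, all $P\ll Q$ and any profile $\pi$ of $(P,Q)$, the oracle inequality holds with $\mathrm EZ\le C_\gamma R(\pi)$, where*

$$R(\pi)=\sum_{j:\,\pi_j>0}\pi_j\min\Big\{1,\Big(\frac K{N_j}\Big)^{a}\Big\},\qquad N_j=\pi_j\min(n,2^{-j}m).$$

The proof is in Appendix A. Up to a constant, $N_j$ is the smaller of the expected numbers of test and training points in $A_j$. By dominated convergence, $R(\pi)\to0$ as $n,m\to\infty$ for every pair, even one with infinite Kullback-Leibler divergence.

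**Corollary 1** *Let $p>1$ and suppose that $P(g_0\ge t)\le Lt^{1-p}$ for all $t>0$, as holds when $Qg_0^p\le L$. Then the canonical profile satisfies*

$$R(\pi)\le C_{\gamma,K,p,L}\left(n^{-a}+\begin{cases}m^{-a},&p>1+2/\gamma,\\ m^{-a}\log(2m),&p=1+2/\gamma,\\ m^{-(1-1/p)},&p<1+2/\gamma\end{cases}\right).$$

*For the profile $\pi_j\propto2^{-j(p-1)}$, $j\ge0$, which has such a tail, $R(\pi)$ is exactly of this order.*

Together with Theorem 4, this shows that for $m=n$ the rate of Sugiyama et al. (2008) extends to these tail classes exactly when $p>1+2/\gamma$.

Next we consider their models. The following is parts 2 and 3 of their Assumption 1. Part 1, which bounds $g_0$ from both sides, is omitted.

**Assumption 2**

1. $\mathcal G$ is generated by a family $\mathcal F$ of non-negative functions with $Q\varphi\ge\epsilon_0>0$ and $\|\varphi\|_\infty\le\xi_0$ for all $\varphi\in\mathcal F$.
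2. With $\mathcal G^M=\{g\in\mathcal G\mid\|g\|_\infty\le M\}$, either $\sup_\mu\log N(\epsilon,\mathcal G^M,L_2(\mu))$ or $\log N_{[]}(\epsilon,\mathcal G^M,L_2(Q))$ is at most $K(M/\epsilon)^\gamma$ for all $M,\epsilon>0$.

**Theorem 2** *Let Assumption 2 hold and let $g_0\ge\eta_0$, where $\eta_0=0$ is allowed. Put*

$$\rho_{n,m}=\min\Big\{n^{-\frac1{1+\gamma}},\ \eta_0^{-\frac\gamma{2+\gamma}}n^{-\frac2{2+\gamma}}\Big\}+m^{-\frac2{2+\gamma}}.$$

*With probability at least $1-C'e^{-m/C'}$, every KLIEP solution satisfies*

$$h_Q^2(\hat g,g_0)\le21\inf_{g\in\mathcal G_n}h_Q^2(g,g_0)+Z',$$

*where $Z'\ge0$ and $\mathrm EZ'\le C'\big(\rho_{n,m}+\inf_{g\in\mathcal G}h_Q^2(g,g_0)\big)$. The constant $C'$ depends only on $\gamma,K,\epsilon_0,\xi_0$. In particular,*

$$h_Q(\hat g,g_0)=\mathcal O_p\Big(\sqrt{\rho_{n,m}}+\inf_{g\in\mathcal G_n}h_Q(g,g_0)\Big).$$

The proof is also in Appendix A.

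**Remark 1** For fixed $\eta_0>0$ and $m=n$, this gives Theorem 2 of Sugiyama et al. (2008) without their bounds on $g_0$ from above and on $g_0/g_n^*$. It is also never of larger order than the bound in their Theorem 1, because that bound applies to $\hat g\in\mathcal G_n$ and hence to our infimum.

### 3.3 Parametric Case

Define

$$\beta(t)=\inf_{B>0}\{Bt+Q(g_0-B)_+\}.$$

By the Neyman-Pearson lemma, this is the ROC curve for testing $Q$ against $P$. It is concave and non-decreasing, and $t\le\beta(t)\le1$ on $[0,1]$.

We allow the model to be only approximately finite-dimensional. Any $k$ non-negative basis functions satisfy the next assumption with $\eta=0$.

**Assumption 3** There are a linear space $V$ of dimension at most $k$, where $k\ge1$, a number $0\le\eta\le1/2$, and a set $A$ with $P(A^c)\le\eta$, such that each $g\in\mathcal G$ has some $\bar g\in V$ with $|\bar g-g|\le\eta g$ on $A$.

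**Theorem 3** *Under Assumption 3, for all $n,m$, the oracle inequality holds with*

$$\mathrm EZ\le C\Big(\frac kn+\beta\Big(\frac km\Big)+\eta\Big).$$

The proof is in Appendix B. Since $C$ is absolute, $k$ may grow with the sample sizes, and no condition on the Gram matrix or on the best fit is needed. If $g_0\le B$, then $\beta(t)\le Bt$. If $Qg_0^p\le L$, then $\beta(t)\le2L^{1/p}t^{1-1/p}$.

### 3.4 Lower Bounds

The *minimax risk* of a set of pairs $(P,Q)$ is $\inf_{\check g}\sup_{(P,Q)}\mathrm Eh_Q^2(\check g,g_0)$, where $\check g$ ranges over all estimators based on the two samples.

**Theorem 4**

*(a) For each $\gamma$ and $K\ge1$, there is a cone $\mathcal G$ satisfying Assumption 1 with constant $C_\gamma K$ that has the following property. For all $n,m$ and every probability vector $\pi$ with $\sum_j2^{-j}\pi_j\le1$, the pairs with profile $\pi$ and $g_0\in\mathcal G$ have minimax risk at least $c_\gamma R(\pi)$. For $\gamma=K=1$, one may take the cone of non-negative non-decreasing functions on $\mathbb R$.*

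*(b) For each $\gamma$, there is a family $\mathcal F$ with the following property. For all $n,m$ and $0\le\eta_0\le1/2$, the pairs that satisfy Assumption 2 with $(K,\epsilon_0,\xi_0)=(C_\gamma,1/2,2)$ and have $\eta_0\le g_0\in\mathcal G$ have minimax risk at least $c_\gamma\rho_{n,m}$.*

*(c) Let $n,m>k\ge3$, and let $\beta^*$ be the ROC curve of any pair. The pairs on a $k$-point domain with $\beta\le2\beta^*$ on $[0,1]$ have minimax risk at least $c\,(k/n+\beta^*(k/m))$.*

The proof is in Appendix C.

## 4 Illustrative Examples

In this section, we apply the theorems to two models.

### 4.1 Monotone Importance

Let $\mathcal G$ consist of the non-negative non-decreasing functions on $\mathbb R$. Assumption 1 holds with $\gamma=1$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Let $\mathcal G_n$ be generated by the constant $1$ and the steps $\mathbf 1_{[Y_i,\infty)}$. A KLIEP solution exists by compactness, and the infimum in (2) vanishes when $g_0\in\mathcal G$. Hence

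$$\mathrm Eh_Q^2(\tilde g,g_0)\le C\sum_j\pi_j\min(1,N_j^{-2/3}).$$

By Theorem 4(a), this estimator, which has no tuning parameter, is minimax optimal up to an absolute constant for all canonical profiles simultaneously. The critical tail exponent is $p=3$.

### 4.2 Gaussian Kernel Models

Let $\mathcal G_n$ be generated by $K_\sigma(x,X_i)=\exp(-\|x-X_i\|^2/2\sigma^2)$, $i\le n$, on $\mathbb R^d$, with $\sigma$ fixed and $n\ge3$. Then for every $Q\gg P$,

$$\mathrm E\mathcal L(\hat g)\le42\,\mathrm E\inf_{g\in\mathcal G_n}h_Q^2(g,g_0)+C\Big(\frac{k_n}n+\beta\Big(\frac{k_n}m\Big)\Big).\tag{3}$$

Here $k_n=O((\log n)^d)$ if $P$ is sub-Gaussian, and $k_n=O((\log n/\log\log n)^d)$ if $P$ has bounded support.

To see this, take a ball $A$ of radius $r$ about the origin with $P(A^c)\le n^{-2}$. Let $\mathcal G$ be generated by the kernels centered in $A$, and put $T=r^2/\sigma^2$. For $x,c\in A$, the first $\ell$ Taylor terms of $\exp(\langle x,c\rangle/\sigma^2)$ have relative error at most $e^T(eT/\ell)^\ell$. Non-negative combinations preserve this bound. It is at most $1/n$ for some $\ell=O(\log n)$ when $T=O(\log n)$, and for some $\ell=O(\log n/\log\log n)$ when $T=O(1)$.

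So Assumption 3 holds with $k=\ell^d$ and $\eta=1/n$. The event that some $X_i\notin A$ contributes at most $3/n$, because $\mathcal L(\hat g)\le2+Q_mg_0$. This proves (3).

**Example 1** In Example 1 of Sugiyama et al. (2008), $m=n$, $\sigma=1$, both distributions live on $[0,1]$, $P$ has a density bounded below, and $g_0$ is a mixture of kernels centered in $[0,1]$. Moving the mixing mass to the nearest test points changes $g_0$ by a factor $1+\mathcal O_p(\log n/n)$. All kernel values lie in $[e^{-1/2},1]$, so $\hat g\le eg_0$, and therefore $h_Q^2(\hat g,g_0)\le(1+e)Ps_{\hat g}^2$. Theorem 3 gives

$$h_Q(\hat g,g_0)=\mathcal O_p\bigg(\sqrt{\frac{\log n}{n\log\log n}}\bigg).$$

Their bound was $\mathcal O_p(n^{-1/2+\varepsilon})$ for each $\varepsilon>0$.

**Example 2** Their toy problem has $P=\mathcal N(2,1/16)$ and $Q=\mathcal N(1,1/4)$. Here $g_0\propto e^{-6(x-7/3)^2}$ has infimum zero, so their theorems do not apply. Let $1/48<\sigma^2<1/12$, which includes their choice $\sigma=0.2$. Then $g_0=\int K_\sigma(\cdot,c)f(c)\,\mathrm dP(c)$ with $f$ bounded, because the mixing variance $1/12-\sigma^2$ is below $1/16$. The function $g=n^{-1}\sum_if(X_i)K_\sigma(\cdot,X_i)$ satisfies

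$$\mathrm E(\sqrt g-\sqrt{g_0})^2\le\operatorname{Var}(g)/g_0\le\|f\|_\infty/n$$

at every point. By (3), $\mathrm E\mathcal L(\hat g)=O(\log n/\min(n,m))$.

## 5 Discussion

In this section, we relate the results to earlier work.

### 5.1 Convex Risk Minimization

Apart from Sugiyama et al. (2008), the closest work is Nguyen et al. (2010). They maximize $P_n\log g-Q_ng$ over a uniformly bounded class containing $g_0$, assuming a bracketing exponent below 2 for the functions $\sqrt{(g+g_0)/2}$. Used with exponent $2\gamma$, their theorem yields the rate $n^{-1/(1+\gamma)}$ for a correct bounded model with $m=n$ and $\gamma<1$. It does not cover unbounded ratios or misspecification.

### 5.2 Unbounded Density Ratios

Xu et al. (2025) and Liu and Guo (2026) obtain nearly optimal Hölder rates under exponential-type tail conditions. Liu et al. (2026) truncate a kernel estimator and assume a moment of order above two. These results concern other estimators, losses and smoothness classes, so they are not special cases of ours. Theorems 1 and 3 differ in needing no tail condition and no truncation level, and in being sharp for every tail behavior.

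Westling et al. (2019) study the maximum likelihood estimator of a monotone ratio. Block and Shetty (2026) use a coverage profile to characterize the estimation of a normalizing constant when the ratio is otherwise known. The exponent $1+2/\gamma$ also appears for least squares with heavy-tailed noise (Han and Wellner, 2019).

### 5.3 Likelihood Methods with One Sample

The use of bounded likelihood ratios for convex models is due to van de Geer (see van de Geer, 2000). Baraud and Birgé (2018) obtain Hellinger oracle inequalities for such models by identifying maximum likelihood with $\rho$-estimation. Lemma 1 is a counterpart of these ideas in which the normalization is estimated as well. Its remainder is an offset process in the spirit of Liang et al. (2015).

Compton et al. (2026) bound the local Hellinger entropy of finite mixtures. Chen and Wu (2026) and Wang and Li (2026) give sharp rates for Gaussian mixture densities. Hellinger balls are convex, but Section 2.3 shows that $\hat g$ need not lie in a small one. Lemma 3 therefore treats a larger, non-convex set. Its proof combines the sampling method of Clarkson and Shor (1989) with the leverage-score argument of Cohen et al. (2015).

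## 6 Conclusions

KLIEP needs no bound on the importance to produce accurate weights. The price of large or small importance values is given by $R(\pi)$, $\rho_{n,m}$ and $\beta(k/m)$, and no estimator can avoid it under the respective assumptions. The lower bounds hold for particular models meeting those assumptions, and we do not claim one for the examples of Section 4.2. Exponents $\gamma\ge2$ and the analysis of likelihood cross validation are left for future work.

## A Proofs of Theorem 1 and Theorem 2

Let $W_mf=Q_m(g_0f)$, so that $\mathrm EW_mf=Pf$. For a class $\mathcal S$ of functions bounded by one, put

$$Z(\mathcal S)=\sup_{s\in\mathcal S}\Big(\sum_{\nu=1}^2\big\{|(P_n-P)s^\nu|+|(W_m-P)s^\nu|\big\}-\frac{Ps^2}{16}\Big)_+ .$$

Let $\Delta_g=(g-g_0)^2/(g+g_0)$, with $0/0=0$. Direct calculation gives

$$g-g_0=2g_0s_g+\Delta_g,\qquad g_0s_g^2\le\Delta_g,\qquad(\sqrt g-\sqrt{g_0})^2\le\Delta_g\le2(\sqrt g-\sqrt{g_0})^2.\tag{4}$$

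A class has *entropy constant* $K\ge1$ *for* a probability measure $\mu_0$ if either its uniform $L_2$ entropy or its $L_2(\mu_0)$ bracketing entropy is at most $K\epsilon^{-\gamma}$ for $0<\epsilon\le1$. A pointwise $L$-Lipschitz transformation, which may depend on $x$, enlarges covering radii and bracket widths by at most the factor $L$.

### A.1 Proof of Theorem 1

We use two lemmas, proved after the main argument. By Lemma 1, (2) holds with $Z=Z(\{s_g\mid g\in\mathcal G\})$. We bound $\mathrm EZ$ in three steps.

**Step 1. Splitting into levels.** Let $\mathcal S_j=\{s_g\mathbf 1_{A_j}\mid g\in\mathcal G\}$ and $Z_j=Z(\mathcal S_j)$. Almost surely, $P$, $P_n$ and $W_m$ are carried by the sets $A_j$ with $\pi_j>0$. Hence $Z\le\sum_jZ_j$.

**Step 2. Bounding one level.** Suppose that $\mathcal S_j$ has entropy constant $K_j$ for $Q(\cdot|A_j)$. The measures $P(\cdot|A_j)$ and $Q(\cdot|A_j)$ are within a factor 4 of each other, and

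$$\pi_j\le2^{j+1}Q(A_j)\le4\pi_j.$$

For $\nu=1,2$, apply Lemma 2(ii) with $v_s=Ps^2$, $s\in\mathcal S_j$, to two classes:

- the functions $s^\nu$, with $(\mu,N,b)=(P,n,1)$;
- the functions $g_0s^\nu$, with $(\mu,N,b)=(Q,m,2^{j+1})$.

After division by $b$, each class is a 2-Lipschitz image of $\mathcal S_j$. Adding the four bounds gives

$$\mathrm EZ_j\le C_\gamma\pi_j\min\{1,(K_j/N_j)^a\}.\tag{5}$$

**Step 3. Bounding the entropy.** Let $\iota(y)=y/(1+y)$. For $y,y'\ge0$ and $1/2\le t\le2$,

$$|\iota(ty)-\iota(ty')|=\frac{t|y-y'|}{(1+ty)(1+ty')}\le2|\iota(y)-\iota(y')|.\tag{6}$$

On $A_j$ we have $s_g=2\iota(t\,2^{-j}g)-1$ with $t=2^j/g_0\in[1/2,2]$. Since $\mathcal G$ is a cone, $2^{-j}g\in\mathcal G$. So $\mathcal S_j$ is a 4-Lipschitz image of $\iota\circ\mathcal G$, and we may take $K_j=CK$ for every $j$. Summing (5) completes the proof. ∎

**Lemma 1** *Let $\mathcal H\subset\mathcal G$ be fixed and let $Z=Z(\{s_g\mid g\in\mathcal H\})$. Almost surely, for every subcone $\mathcal G_n$, every KLIEP solution $\hat g\in\mathcal H$ and every $g\in\mathcal G_n\cap\mathcal H$,*

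$$Q_m\Delta_{\hat g}\le10\,Q_m\Delta_g+23Z,\qquad\mathcal L(\hat g)\le42\,h_{Q_m}^2(g,g_0)+49Z.$$

**Proof** We work on the almost sure event that $g_0(X_i)>0$ for all $i$. For $0\le\lambda<1$, let $f_\lambda=(1-\lambda)\hat g+\lambda g$ and $c_\lambda=Q_mf_\lambda>0$. Since $f_\lambda/c_\lambda$ is feasible and $\log c_\lambda-c_\lambda\le-1$, the concave function

$$\lambda\mapsto P_n\log f_\lambda-Q_mf_\lambda$$

is largest at $\lambda=0$. Its derivative at $1/2$ is therefore non-positive, that is,

$$Q_m(\hat g-g)\le2P_nu,\qquad u=\frac{\hat g-g}{\hat g+g}.$$

Put $s=s_{\hat g}$ and $t=s_g$. At the test points, $u(1-st)=s-t$ and $|u|\le1$, so $u\le s-t+|st|$. With $\hat D=Q_m\Delta_{\hat g}$ and $D=Q_m\Delta_g$, the identity in (4) yields

$$\hat D\le D+2(P_n-W_m)(s-t)+2P_n|st|.$$

Let $x=Ps^2$ and $y=Pt^2$. Using $2|st|\le s^2/4+4t^2$ and the definition of $Z$, we get

$$\hat D\le D+\tfrac{25}{64}x+\tfrac{35}8y+\tfrac{33}4Z.$$

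By (4), $\hat D\ge W_ms^2\ge\frac{15}{16}x-Z$, and likewise $D\ge\frac{15}{16}y-Z$. Substituting these bounds on $x$ and $y$ gives $7\hat D\le68D+160Z$, which proves the first claim.

It follows that $x\le11D+26Z$. Hence $\mathcal L(\hat g)\le\hat D+x\le21D+49Z$, and $D\le2h_{Q_m}^2(g,g_0)$ by (4). ∎

**Lemma 2** *Let $\mu_N$ be the empirical measure of $N$ independent draws from $\mu$. Suppose that functions $f_\theta$ and numbers $v_\theta$ satisfy $|f_\theta|\le b$ and $\mu f_\theta^2\le bv_\theta$. Put*

$$\omega(v)=\sup_{v_\theta\le v}|(\mu_N-\mu)f_\theta|,\qquad\Omega=\sup_\theta\big(|(\mu_N-\mu)f_\theta|-v_\theta/64\big)_+,$$

*where an empty supremum is zero.*

*(i) If $\rho\ge b/N$ and $\mathrm E\omega(v)\le\sqrt{\rho v}$ for all $v\ge\rho$, then $\mathrm E\Omega\le C\rho$.*

*(ii) Suppose that all $f_\theta$ vanish outside a set $A$ with $\mu(A)=q>0$, and that $\{f_\theta/b\}$ has entropy constant $K$ for $\mu(\cdot|A)$. Then*

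$$\mathrm E\Omega\le C_\gamma\,bq\min\{1,(K/(Nq))^a\}.$$

**Proof** (i) Talagrand's inequality (Bousquet, 2002) implies that, with probability at least $1-e^{-t}$,

$$\omega(v)\le2\mathrm E\omega(v)+C\big(\sqrt{bvt/N}+bt/N\big).\tag{7}$$

For $v\ge\rho$, the right side is at most $v/256+C_1\rho(1+t)$. Integrating the tail gives

$$\mathrm E(\omega(v)-v/128)_+\le eC_1\rho\,e^{-v/(256C_1\rho)}.$$

The claim follows from $\Omega\le\omega(\rho)+\sum_{l\ge1}(\omega(2^l\rho)-2^l\rho/128)_+$.

(ii) By scaling, let $b=1$. Always $\mathrm E\Omega\le2q$, so we may assume that $r=(K/(Nq))^{1/(2+\gamma)}\le1$.

We use the local maximal inequality (van der Vaart and Wellner, 2011, Theorem 2.1, for uniform entropy; 1996, Lemma 3.4.2, for bracketing). For a class with envelope $\mathbf 1_A$, the stated entropy, and $\mu f^2\le q\delta^2$ with $\delta\le1$, it reads

$$\mathrm E\sup_f|(\mu_N-\mu)f|\le C\Big(J\sqrt{\frac qN}+\frac{J^2}{\delta^2N}\Big),\qquad J=\int_0^\delta\sqrt{1+K\epsilon^{-\gamma}}\,\mathrm d\epsilon.\tag{8}$$

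Here $J\le C_\gamma\sqrt K\delta^{1-\gamma/2}$. For $r\le\delta\le1$, we obtain

$$\mathrm E\omega(q\delta^2)\le C_\gamma q\big(r^{1+\gamma/2}\delta^{1-\gamma/2}+r^{2+\gamma}\delta^{-\gamma}\big)\le2C_\gamma qr\delta.$$

The final bound also holds for $\delta>1$, because (8) with $\delta=1$ covers the whole class. Since $qr^2\ge K/N\ge1/N$, part (i) applies with $\rho=C'_\gamma qr^2$. ∎

**Proof of Corollary 1** Up to constants depending on $K$, $R(\pi)$ equals

$$\sum_j\min(\pi_j,\pi_j^{1-a}n^{-a})+\sum_j\min(\pi_j,\pi_j^{1-a}2^{ja}m^{-a}).$$

We have $\pi_j\le2^j$ for $j\le0$ and $\pi_j\le C_{p,L}2^{-j(p-1)}$ for $j>0$. So the first sum is $O(n^{-a})$, and the terms with $j\le0$ in the second sum total $O(m^{-a})$. The remaining terms are at most a constant times

$$m^{-a}\sum_{1<2^j\le m^{1/p}}2^{j(1-p(1-a))}+\sum_{2^j>m^{1/p}}2^{-j(p-1)}.$$

Since $1/(1-a)=1+2/\gamma$, this gives the three cases. For $\pi_j\propto2^{-j(p-1)}$, the bounds on the terms with $j\ge0$ are equalities up to constants. ∎

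### A.2 Proof of Theorem 2

In this proof, $C$ may depend on $\gamma,K,\epsilon_0,\xi_0$.

**Step 1. Reduction to bounded functions.** This step follows Lemma 4 of Sugiyama et al. (2008). Let $M$ be the smallest power of two with $M\ge4\xi_0/\epsilon_0$. Since $\mathcal F\subset\mathcal G^{\xi_0}$, (7) and (8) show that the event

$$S=\Big\{\inf_{\varphi\in\mathcal F}Q_m\varphi\ge\epsilon_0/2\Big\}$$

has probability at least $1-Ce^{-m/C}$. On $S$, the coefficients of $\hat g$ sum to at most $2/\epsilon_0$, so $\hat g\in\mathcal G^M$.

If $g\in\mathcal G$ has $h_Q(g,g_0)\le h_Q(0,g_0)=1$, then $Qg\le4$ and hence $g\in\mathcal G^M$. So both infima in the theorem may be restricted to $\mathcal G^M$. On $T=\{g_0>4M\}$, every $g\in\mathcal G^M$ has $\sqrt g\le\sqrt{g_0}/2$. Therefore

$$P(T)\le4\inf_{g\in\mathcal G}h_Q^2(g,g_0).\tag{9}$$

**Step 2. Bounding $Z$.** Use $\mathcal H=\mathcal G^M$ in Lemma 1, and split $Z$ along the canonical profile as in Section A.1. The levels inside $T$ contribute at most $8P(T)$ to $\mathrm EZ$.

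On the other levels, $2^j\le4M$, the map $g\mapsto s_g$ is $2^{2-j}$-Lipschitz, and $1\ge Q(A_j)\ge2^{-j}\pi_j$. Under either entropy condition, we may thus take $K_j=C(2^j\pi_j)^{-\gamma/2}\ge1$. Since $a\gamma/2=1-a$ and $\pi_j\le2^j$, (5) gives

$$\mathrm EZ_j\le C\min\{2^j,2^{-j(1-a)}n^{-a}\}+C2^{j(2a-1)}m^{-a}.$$

The last terms sum to at most $Cm^{-a}$, because $a>1/2$. The minima sum to at most $Cn^{-a/(2-a)}=Cn^{-1/(1+\gamma)}$. They also sum to at most $C\eta_0^{-(1-a)}n^{-a}$, because levels with $2^j<\eta_0$ are empty. Hence $\mathrm EZ\le C\rho_{n,m}+8P(T)$.

**Step 3. Passing from $Q_m$ to $Q$.** Let

$$U=\sup_{g\in\mathcal G^M}\big(|(Q_m-Q)\Delta_g|-Q\Delta_g/64\big)_+.$$

Outside $T$, $\Delta_g$ lies in $[0,5M]$ and is 3-Lipschitz in $g$. So Lemma 2(ii) applies to $\Delta_g\mathbf 1_{T^c}$, with $A=\mathcal D$ and $v_g=Q\Delta_g$. On $T$ we have $\Delta_g\le g_0$. Thus $\mathrm EU\le Cm^{-a}+2P(T)$.

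On $S$, Lemma 1 gives, for all $g\in\mathcal G_n\cap\mathcal G^M$,

$$\tfrac{63}{64}Q\Delta_{\hat g}\le\tfrac{650}{64}Q\Delta_g+11U+23Z.$$

By (4) and (9), the theorem holds with $Z'=12U+24Z$. ∎

## B Proof of Theorem 3

Let $\phi(v)=v/(2+v)$ for $v\ge-1$ and $\phi(v)=-1$ for $v<-1$. This function is non-decreasing and 2-Lipschitz, and $\min(v^2,1)\le9\phi(v)^2$. By Lemma 1, it suffices to bound the mean of $Z=Z(\{s_g\mid g\in\mathcal G\})$.

**Step 1. Reduction to a linear space.** The space

$$V'=\{(\bar g/g_0-t)\mathbf 1_{A\cap\{g_0>0\}}\mid\bar g\in V,\ t\in\mathbb R\}$$

has dimension at most $k+1$. For $g\in\mathcal G$, the function $\bar s=s_{\bar g}\mathbf 1_A$ belongs to $\phi\circ V'$. The hyperbolic tangent form of $s_g$ gives $|s_g-\bar s|\le\eta+\mathbf 1_{A^c}$. Consequently,

$$\mathrm EZ\le\mathrm EZ(\phi\circ V')+C\eta.$$

**Step 2. Bounded weights.** Fix $B>0$, and let $(\mu,N,w,b)$ be either $(P,n,1,1)$ or $(Q,m,\min(g_0,B),B)$. For $s\in\phi\circ V'$, put $v_s=\mu(ws^2)\le Ps^2$. Let $\omega_\nu$ and $\Omega_\nu$ be the quantities of Lemma 2 for the functions $ws^\nu$, $\nu=1,2$.

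If $v_s\le v$, then

$$\mu_N(w^2s^2)\le\hat\sigma^2:=b\,(v+\omega_2(v)).$$

Apply Lemma 3 below to the probability measure proportional to $w^2\mu_N$; if this measure vanishes, there is nothing to cover. It shows that $\{ws^\nu\mid v_s\le v\}$ is covered by $(C/\epsilon)^{Ck}$ balls of radius $\epsilon\hat\sigma$ in $L_2(\mu_N)$. Symmetrization, Dudley's entropy bound and Jensen's inequality give, with an absolute $C_1\ge1$,

$$\mathrm E\omega_\nu(v)\le C_1\sqrt{kb\,(v+\mathrm E\omega_2(v))/N}.$$

Let $\rho=2C_1^2kb/N$ and $v\ge\rho$. The case $\nu=2$ forces $\mathrm E\omega_2(v)\le v$. Hence $\mathrm E\omega_\nu(v)\le\sqrt{\rho v}$ for both $\nu$, and Lemma 2(i) gives $\mathrm E\Omega_\nu\le Ckb/N$.

**Step 3. Large weights.** For every $s$,

$$|(Q_m-Q)\{(g_0-B)_+s^\nu\}|\le(Q_m+Q)(g_0-B)_+ .$$

Combining the steps,

$$\mathrm EZ\le C\{k/n+kB/m+Q(g_0-B)_++\eta\}.$$

The variable $Z$ does not depend on $B$, so we may take the infimum over $B$. ∎

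**Lemma 3** *Let $V$ be a linear space of functions of dimension at most $k$, let $\mu$ be a finitely supported probability measure, and let $\delta>0$ and $0<\epsilon\le1$. A subset of $\{s\in\phi\circ V\mid\mu s^2\le\delta^2\}$ whose pairwise $L_2(\mu)$ distances exceed $\epsilon\delta$ has at most $(C/\epsilon)^{Ck}$ elements.*

The bound does not depend on $\delta$, which is why no logarithm appears in Theorem 3.

**Proof** The class $\phi\circ V$ is VC-subgraph of index at most $k+2$. Hence, for every probability measure $\mu'$,

$$N(\epsilon,\phi\circ V,L_2(\mu'))\le(C/\epsilon)^{Ck}\tag{10}$$

(van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

Write the elements of $V$ as $v_\theta(x)=\theta^\top z(x)$ with $\theta\in\mathbb R^k$. Let $\Theta$ index the separated set, which is finite by (10). After replacing $(\delta,\epsilon)$ by $(3\delta,\epsilon/3)$, we may assume that

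$$\mu\min(v_\theta^2,1)\le\delta^2\qquad(\theta\in\Theta).$$

By (10), we may also assume $\delta<1/2$.

*Sampling.* Choose $\lambda>0$ with $\lambda\|\theta\|^2\le k$ on $\Theta$. Let $\ell=\lceil k/\delta^2\rceil$, so that $k\le\ell\delta^2\le2k$. For points $x_1,\dots,x_\ell$, define

$$G=\lambda I+\sum_{i=1}^\ell z(x_i)z(x_i)^\top,\qquad\tau(x)=z(x)^\top G^{-1}z(x).$$

If the points are independent with any common law $\mu'$, then

$$\mathrm E\,\mu'\min(\tau,1)\le\frac{2k}{\ell+1}.\tag{11}$$

Indeed, $\min(\tau,1)\le2\tau/(1+\tau)=2z^\top(G+zz^\top)^{-1}z$. At a further independent point, the last quadratic form is one of $\ell+1$ exchangeable terms whose sum is a trace bounded by $k$.

Now draw the points from $\mu$ and fix $\theta\in\Theta$. The set $I_\theta=\{|v_\theta|\le1\}$ has $\mu(I_\theta^c)\le\delta^2$. So all points fall in $I_\theta$ with probability at least $(1-\delta^2)^\ell\ge e^{-4k}$. Given this event, they are independent with law $\mu(\cdot|I_\theta)$. Writing $\mathrm E'$ for the conditional expectation and using (11),

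$$\mathrm E'\mu\min(\tau,1)\le\delta^2+\frac{2k}{\ell+1}\le3\delta^2,\qquad\mathrm E'\,\theta^\top G\theta\le k+\tfrac43\ell\delta^2\le4k.$$

By Markov's inequality, with unconditional probability at least $e^{-4k}/2$,

$$\mu\min(\tau,1)\le12\delta^2\quad\text{and}\quad\theta^\top G\theta\le16k.\tag{12}$$

Averaging over $\theta$, we find one realization of the points and a set $\Theta'\subset\Theta$, with $|\Theta'|\ge e^{-4k}|\Theta|/2$, on which (12) holds.

*Counting.* Let $H=\{\tau>1\}$, so that $\mu(H)\le12\delta^2$. By (10) for $\mu(\cdot|H)$, we can divide $\Theta'$ into at most $(C/\epsilon)^{Ck}$ groups within which

$$\|(\phi(v_\theta)-\phi(v_{\theta'}))\mathbf 1_H\|_{L_2(\mu)}\le\epsilon\delta/2.$$

One group suffices if $\mu(H)=0$.

Put $\Sigma=\mu(zz^\top\mathbf 1_{H^c})$, so that $\operatorname{tr}(G^{-1}\Sigma)\le12\delta^2$. Since $\phi$ is 2-Lipschitz, distinct members of a group satisfy $(\theta-\theta')^\top\Sigma(\theta-\theta')>\epsilon^2\delta^2/16$. Let

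$$G_0=\frac G{16k},\qquad G_1=G_0+\frac{16\,\Sigma}{\epsilon^2\delta^2}.$$

The $G_1$-balls of radius $1/2$ around the members of a group are disjoint, and they lie in the $G_0$-ball of radius $3/2$ around the origin. Comparing volumes, a group has at most

$$3^k\det(G_0^{-1}G_1)^{1/2}\le3^k\Big(\frac{\operatorname{tr}(G_0^{-1}G_1)}k\Big)^{k/2}\le3^k\Big(1+\frac{3072}{\epsilon^2}\Big)^{k/2}$$

members. Multiplying by the number of groups and by $2e^{4k}$ proves the lemma. ∎

## C Proof of Theorem 4

All parts use the following form of Assouad's construction. Take countably many disjoint pairs of points $\{x_l^-,x_l^+\}$ and one more point $o$. Choose $p_l,r_l>0$ and $0<\delta_l\le1/4$ with

$$\sum_lp_l\le1,\qquad\sum_lp_l/r_l\le1,\qquad\delta_l^2\,p_l\min(n,m/r_l)\le1.\tag{13}$$

For a binary sequence $(\zeta_l)$, define

$$\big(P\{x_l^\pm\},Q\{x_l^\pm\}\big)=\begin{cases}\frac{p_l}2\big(1\pm\zeta_l\delta_l,\ 1/r_l\big),&n\le m/r_l,\\[2pt] \frac{p_l}2\big(1,\ (1\mp\zeta_l\delta_l)/r_l\big),&n>m/r_l.\end{cases}$$

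The remaining mass is put on $o$; in each application, $P\ll Q$. Then

$$r_l(1-\delta_l)\le g_0(x_l^-)\le g_0(x_l^+)\le r_l/(1-\delta_l).$$

**Lemma 4** *This family has minimax risk at least $c\sum_lp_l\delta_l^2$.*

**Proof** Let the $\zeta_l$ be independent fair bits. Fix all bits except $\zeta_l$. Bounding Kullback-Leibler divergence by $\chi^2$ divergence for each draw, and using (13), the two laws of the data have Kullback-Leibler divergence at most one. Their total variation distance is thus at most $1/\sqrt2$.

The two values of $\sqrt{g_0(x_l^+)}$ differ by at least $\delta_l\sqrt{r_l}/3$, and $Q\{x_l^+\}\ge3p_l/(8r_l)$. So the point $x_l^+$ contributes at least $cp_l\delta_l^2$ to the Bayes risk of any estimator. Summing over $l$ gives the claim. ∎

We also need an entropy bound. For any $\epsilon>0$, put $I=K\epsilon^{-\gamma}$. Covering coordinate by coordinate, the box $\{(\theta_i)_{i\ge1}\mid|\theta_i|\le(K/i)^{1/\gamma}\}$ has sup-norm $\epsilon$-entropy at most

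$$\sum_{i<I}\log\big(2(I/i)^{1/\gamma}\big)\le C_\gamma K\epsilon^{-\gamma}.\tag{14}$$

### C.1 Proof of Part (a)

Let $\mathcal D=\{o\}\cup(\mathbb Z\times\mathbb N)$ and $b_i=\frac12\min\{1,(K/i)^{1/\gamma}\}$. Let $\mathcal G$ be the convex cone of functions

$$g(o)=0,\qquad g(j,i)=t\,2^j(1+\theta_{ji}),\qquad t\ge0,\ |\theta_{ji}|\le b_i.$$

We first check Assumption 1. For fixed $t>0$, the value $\iota(g(j,i))$ is Lipschitz in $\theta_{ji}$ with constant $L_j=4\min\{t2^j,(t2^j)^{-1}\}$. Since $\sum_jL_j^\gamma\le C_\gamma$, (14) bounds the sup-norm entropy for this $t$ by $C_\gamma K\epsilon^{-\gamma}$.

By (6), changing $t$ to $t'$ moves $\iota(g)$ by at most $2|\iota(t2^j)-\iota(t'2^j)|$. The functions $(j,i)\mapsto\iota(t2^j)$ increase with $t$ and take values in $[0,1]$. Grouping them by their $\mu$-integrals covers them with $1+\epsilon^{-2}$ balls of radius $\epsilon$ in $L_2(\mu)$. Assumption 1 follows.

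For each $j$ with $\pi_j>0$, let $D=\lceil\max(K,K^aN_j^{1-a})\rceil$. Form $D$ pairs from $(j,1),\dots,(j,2D)$, with

$$p_l=\pi_j/D,\qquad r_l=2^j,\qquad\delta_l=b_{2D}/2.$$

Then $\delta_l^2N_j/D\le K^{2/\gamma}N_jD^{-1-2/\gamma}\le1$, so (13) holds. Every member of the family has $g_0\in\mathcal G$ and profile $\pi$. Since $\delta_l^2\ge c_\gamma\min\{1,(K/N_j)^a\}$, Lemma 4 gives the bound.

For the monotone cone, let $o=0$. Place $D=\lceil N_j^{1/3}\rceil$ pairs in increasing order in the interval $(2^j,2^{j+1})$, with

$$p_l=\pi_j/D,\qquad r_l=2^{j+(l-1/2)/D},\qquad\delta_l=\frac1{4D}\qquad(l=1,\dots,D).$$

Since $1-\delta_l\ge2^{-1/(2D)}$, the importance on pair $l$ lies in $[2^{j+(l-1)/D},2^{j+l/D}]$. So $g_0$ has a non-decreasing version, and $\pi$ is a profile. Condition (13) holds, and Lemma 4 gives $c\sum_j\pi_j\min(1,N_j^{-2/3})$. ∎

### C.2 Proof of Part (b)

On $\{o\}\cup\mathbb N$, let $\mathcal F$ be the convex family

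$$\varphi(o)=1,\qquad\varphi(i)=u+\theta_i\,i^{-1/\gamma},\qquad u,\theta_i\in[0,1].$$

Then $\mathcal G^M\subset\{t\varphi\mid0\le t\le M,\ \varphi\in\mathcal F\}$. By (14), Assumption 2 holds with the stated constants whenever $Q\{o\}=1/2$.

We use two choices of $(r,N)$:

- $r=\max(2\eta_0,n^{-1/(1+\gamma)})$ and $N=nr$;
- $r=1$ and $N=m$.

In both, $r\le1$ and $N\ge r^{-\gamma}$. Let $D=\lceil(N/r^2)^{1-a}\rceil$, and form $D$ pairs from $1,\dots,2D$, with

$$p_l=\frac r{2D},\qquad r_l=r,\qquad\delta_l=\delta=\frac{(2D)^{-1/\gamma}}{4r}.$$

The inequality $N\ge r^{-\gamma}$ gives $\delta\le1/4$, and $\delta^2N/D\le1$ gives (13).

We have $Q\{o\}=1/2$ and $g_0(o)=2-r\ge1$. The other values of $g_0$ lie in an interval that starts at $r(1-\delta)\ge\eta_0$ and has length at most $3r\delta\le(2D)^{-1/\gamma}$. Hence $\eta_0\le g_0\in\mathcal G$.

Lemma 4 gives a risk of at least $cr\delta^2\ge c_\gamma r^{-1}(N/r^2)^{-a}$. The first choice yields $c_\gamma r^{-(1-a)}n^{-a}$, which has the order of the minimum in $\rho_{n,m}$. The second yields $c_\gamma m^{-a}$. ∎

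### C.3 Proof of Part (c)

Use $D=\lfloor(k-1)/2\rfloor\ge k/4$ pairs. First take $p_l=1/D$, $r_l=1$ and $\delta_l=\frac14\sqrt{D/n}$. Then $\beta(t)\le4t/3\le2\beta^*(t)$, and Lemma 4 gives $ck/n$.

Next let $b=\beta^*(k/m)$, and take $p_l=b/D$, $r_l=r=bm/k\ge1$ and $\delta_l=1/4$. Condition (13) holds, and $g_0(o)=(1-b)/(1-k/m)\le1$. Choosing $B=4r/3$ or $B=1$ in the definition of $\beta$ gives

$$\beta(t)\le\min(4rt/3,\ t+b).$$

For $t\le k/m$, concavity gives $rt\le\beta^*(t)$. For $k/m\le t\le1$, both $t$ and $b$ are at most $\beta^*(t)$. Thus $\beta\le2\beta^*$, and Lemma 4 gives $cb$. The larger of the two bounds is at least half their sum. ∎
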